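\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode,times}
\usepackage[margin=0.9in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{\huge One Bit Replaces the Time Stamp in\\ Bandit Learning with Unknown Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much of a time stamp a bandit learner needs when its feedback returns with unknown delays. For square-root regret, the answer is one bit. Suppose that each loss value comes back with a binary tag chosen by the learner, and with no other record of its origin. For $T$ slots and arbitrary delays of total $D$, we obtain regret ${\cal O}(\sqrt{K(T+D)\ln T})$ for the non-stochastic multi-armed bandit (MAB) with $K$ arms. For bandit convex optimization (BCO) in dimension $K$ with a single query per slot, we obtain $\tilde{\cal O}(K^{3/2}\sqrt T+K^2\sqrt D)$. Without the tag, both problems have regret $\Omega(T^{2/3})$ already for $D\le T$. The upper bounds allow nonsmooth losses, noise of constant size, adaptive reordering, and feedback that is only seen in summed form. A second query can stand in for the tag. Hence two noisy queries are necessary and sufficient for $\tilde{\cal O}(\sqrt{T+D})$ regret in BCO without time stamps, where earlier methods used $K+1$ exact ones. The MAB algorithm is efficient, and is optimal for summed feedback up to logarithms. The BCO algorithm solves a convex program of size exponential in $K$.
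\end{abstract}

\section{Introduction}

A bandit learner improves by linking each observed loss to the random choice that produced it. Delays can break this link. Workers in a distributed system answer out of order, a federated server may see only sums of messages, and an advertiser receives sales totals that mix the effects of many past decisions. In each case the loss arrives without a time stamp.

Li, Chen and Giannakis \cite{li2019} introduced this problem and sought regret of order $\sqrt{T+D}$, where $T$ is the horizon and $D$ is the total delay. That order cannot be improved even with full, time-stamped information \cite{weinberger2002}. Their two algorithms make every report interpretable on its own. In MAB, DEXP3 is told the arm of each reported loss. In BCO, DBGD receives $K+1$ exact function values at a time, which together determine a gradient. They point out that the usual randomized estimators, which need one or two values, cannot be formed without time stamps.

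We show that reports need not be interpretable at all. It suffices that the learner can direct each loss to one of two running totals. The learner compares two actions for about $\sqrt{T+D}$ slots, so that few reports spill over into the next comparison. Such long comparisons give estimates of large variance. However, a learner that leans toward the current leader during a comparison earns an amount proportional to the \emph{square} of its outcome, and this pays for the variance.

\subsection{Related works}

\textbf{Delays with time stamps.} The regret of delayed MAB is ${\cal O}(\sqrt{KT}+\sqrt{D\ln K})$ \cite{zimmert2020}. For delayed BCO, \cite{ryabchenko2026} gives ${\cal O}(\sqrt D+\sqrt K\,T^{3/4})$ with one query and ${\cal O}(\sqrt D+\sqrt{KT})$ with two exact queries. These methods match every report to its query.

\textbf{Delays without time stamps.} Gradient feedback allows regret ${\cal O}(\sqrt{T+D})$ \cite{quanrud2015}. For MAB with arm labels, the preprint of \cite{li2019} states $\tilde{\cal O}(\sqrt{K\bar d(T+D)})$, where $\bar d$ is the maximum delay, and the conference version states $\tilde{\cal O}(\sqrt{K(T+D)})$. For BCO, both \cite{li2019} and its strongly convex extension \cite{wan2022a} need smooth losses and $K+1$ exact queries. If only one unlabeled sum is seen per slot, the MAB regret is $\tilde\Theta(\sqrt{\bar dKT})$ for oblivious delays with a known bound $\bar d$ \cite{cesa2022}. For adaptive delays it becomes $\tilde\Theta(T^{2/3})$, even with constant $\bar d$ \cite{wan2022b}. Our upper bounds cover both kinds of delay, given one tag bit or a second query.

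\textbf{Origins of the tools.} Bandits with switching costs have regret $\tilde\Theta(T^{2/3})$ \cite{dekel2014}. Shi, Lin and Jiao \cite{shi2022} showed that this drops to ${\cal O}(\sqrt T)$ if the learner holds two of finitely many arms, sees their losses immediately, and pays only for changing the pair. The idea of choosing a pair slowly and choosing within it quickly is theirs. We develop a version that runs on an inaccurate running total and extends to convex losses.

The pair is chosen by log-barrier mirror descent \cite{foster2016,wei2018} in MAB, and by exploration by optimization \cite{lattimore2021,xu2023} in BCO. Our exploration lemma is of the type introduced in \cite{bubeck2016,lattimore2020}. Its proof uses a variational Gaussian \cite{opper2009} and is related to the Gaussian surrogates of \cite{bubeck2017,fokkema2024}. The rate $\tilde{\cal O}(K^{3/2}\sqrt T)$ for BCO without delays is already known \cite{bakhtiari2026}.

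\subsection{Contributions}

\textbf{c1)} For MAB, a tagged log-barrier (TLB) algorithm has regret ${\cal O}(\sqrt{K(T+D)\ln T})$. It needs no arm labels, no individual reports and no bound on the maximum delay (Theorem~\ref{th.mab}).

\textbf{c2)} For BCO, tagged exploration by optimization (TEO) has regret $\tilde{\cal O}(K^{3/2}\sqrt T+K^2\sqrt D)$ with one noisy query per slot (Theorem~\ref{th.bco}). The same holds with two noisy queries and no tags (Corollary~\ref{co.two}). This is the main result.

\textbf{c3)} Two short lower bounds complete the picture. The tag cannot be removed (Theorem~\ref{th.zero}), and TLB is optimal for summed feedback up to logarithms (Theorem~\ref{th.low}).

\textbf{Notational conventions}. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\bm e_i$ is the $i$th coordinate vector, and $\clip$ is projection onto $[-1,1]$. For a law $W$, we write $W[\,\cdot\,]$ for expectation under $W$. The notation ${\cal O}$ hides absolute constants, and $\tilde{\cal O}$ also hides logarithms. Throughout, $T\ge2$.

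\section{Problem statements}

\subsection{MAB and BCO}

In slot $t$ the learner plays $x_t\in\X$ and incurs the loss $f_t(x_t)$. Its regret is
\[
\Reg_T:=\E\sum_{t=1}^T f_t(x_t)-\min_{x\in\X}\sum_{t=1}^Tf_t(x).
\]

\begin{assumption}\label{as.loss}
The functions $f_t:\X\to[0,1]$ are fixed before play. A query at $x$ in slot $t$ produces a value in $[0,1]$ whose mean is $f_t(x)$, conditionally on all earlier slots and on the learner's choices in slot $t$.
\end{assumption}

Exact values and Bernoulli values are both allowed. In MAB, $\X=\{1,\dots,K\}$ with $K\ge2$. In BCO we assume the following.

\begin{assumption}\label{as.cvx}
The set $\X\subset\mathbb R^K$ is compact and convex with diameter at most $1$. Each $f_t$ belongs to the class $\F$ of convex $L$-Lipschitz functions from $\X$ to $[0,1]$, where $L\ge1$.
\end{assumption}

Other diameters are handled by rescaling, and $L$ will enter the bounds only through its logarithm.

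\subsection{Delayed MAB and BCO}

As in \cite{li2019}, the report of slot $t$ arrives at the end of slot $t+d_t$, and it does not reveal $t$. Here it does not reveal the action either. We consider three kinds of report.

\textbf{Untagged.} The report is the value $v_t$ of a query at $x_t$.

\textbf{Tagged.} Together with $x_t$, the learner chooses $s_t\in\{-1,+1\}$. The report is $(s_t,v_t)$. Put $z_t:=s_tv_t$.

\textbf{Two queries.} The learner also queries a point $x_t'$, and the report is the ordered pair of values $(v_t,v_t')$. This is the BCO model of \cite{li2019} with two points. Put $z_t:=v_t-v_t'$.

In the last two cases $|z_t|\le1$. Our algorithms use only an approximate running total of the $z_t$.

\begin{assumption}\label{as.total}
Integers $\sigma_1,\dots,\sigma_T\ge0$ with $\sum_t\sigma_t\le D$ are fixed before play. At the end of slot $t$, the learner sees $\sigma_t$ and a number $S_t$ such that
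\begin{equation}\label{eq.total}
\Big|S_t-\sum_{u\le t}z_u\Big|\le\sigma_t .
\end{equation}
Subject to \eqref{eq.total}, nature may choose $S_t$ using everything that has happened so far, including the learner's past random draws.
\end{assumption}

For fixed delays, let $S_t$ be the sum over the reports received, and let $\sigma_t$ be the \emph{backlog}, that is, the number of reports still in transit. The learner finds $\sigma_t$ by counting, and $\sum_t\sigma_t\le\sum_td_t$. Assumption~\ref{as.total} also lets nature decide adaptively which $\sigma_t$ reports to hold. With $\sigma_t=\bar d$, it covers losses that are adaptively split into pieces, delayed by at most $\bar d$ slots, and summed.

\textbf{Why is one bit not obviously enough?} The natural use of a tag is to play one action per block of $m$ slots and to send the parity of the block index. This works if every delay is below $m$. In general, about $D/m$ reports can be credited to the wrong block, while batching costs about $\sqrt{mT}$. The best choice of $m$ gives $(TD)^{1/3}$, which is $T^{2/3}$ when $D=T$. We will replace the batching cost $\sqrt{mT}$ by $m+T/m$.

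\section{TLB for Delayed MAB}\label{sec.tlb}

Both algorithms are built from \emph{duels}. A duel between actions $a$ and $b$ occupies an interval $I=\{t_0+1,\dots,t_0+n\}$; see Algorithm~\ref{al.duel}. On average, half of its slots measure the difference between $a$ and $b$. The others favor the action that is ahead. They are \emph{muted}: their tag is a fresh fair sign, so they add zero-mean noise to the total. The duel returns an outcome $Y\in[-1,1]$ and an error bound $C\in[0,3]$.

\begin{algorithm}[h]
\caption{\textbf{Duel}$(a,b,I)$}\label{al.duel}
\begin{algorithmic}[1]
\For{$t=t_0+1,\dots,t_0+n$}
\State Set $u_t=\clip\big((S_{t-1}-S_{t_0})/n\big)$, and do exactly one of the following:
\State \quad with probability $1/4$, play $a$ with tag $+1$;
\State \quad with probability $1/4$, play $b$ with tag $-1$;
\State \quad with probability $(1-u_t)/4$, play $a$ muted;
\State \quad with probability $(1+u_t)/4$, play $b$ muted.
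\EndFor
\State Let $Y$ be $\clip\big((S_{t_0+n}-S_{t_0})/n\big)$, rounded toward zero to a multiple of $1/T$.
\State \Return $Y$ and $C=\min\{2,(\sigma_{t_0}+\sigma_{t_0+n})/n\}+1/T$.
\end{algorithmic}
\end{algorithm}

Time is divided into blocks of length $m$ with a random offset. Draw $\kappa$ uniformly from $\{1,\dots,m\}$ and let
\[
I_k:=\{\kappa+(k-1)m+1,\dots,\kappa+km\}
\]
for all $k\ge1$ with $\kappa+km\le T$. At most $2m$ slots lie outside the blocks, and the learner acts arbitrarily in them.

TLB runs one duel per block. It treats the second arm as a baseline and updates by log-barrier mirror descent with a constant step size; see Algorithm~\ref{al.tlb}.

\begin{algorithm}[h]
\caption{\textbf{TLB}}\label{al.tlb}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $p_1(i)=1/K$ for all $i$.
\For{each block $I_k$}
\State Draw $a_k,b_k$ independently from $\bm p_k$, and obtain $Y_k$ from \textbf{Duel}$(a_k,b_k,I_k)$.
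\State Set $\hat{\bm l}_k=4Y_k\,\bm e_{a_k}/p_k(a_k)$.
\State Set $1/p_{k+1}(i)=1/p_k(i)+\hat l_k(i)/32+\nu_k$, where $\nu_k$ makes $\bm p_{k+1}$ a positive probability vector.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{TEO for Delayed BCO}\label{sec.teo}

For convex losses, the learner must also test points that are probably poor but have a small chance of being much better. A full block is too expensive for such a test, so TEO chooses the length of the duel as well. Let $m\le T$ be a power of two, let $c_0$ be a sufficiently large absolute constant, and set
\begin{equation}\label{eq.par}
\Lambda:=\ln(3KTL),\quad B:=\sqrt{c_0\Lambda},\quad \Gamma:=64KB^2,\quad \alpha:=16\Gamma\Lambda,\quad \varrho:=\frac1{4LT\Gamma}.
\end{equation}
Fix a $\varrho$-net $\N\subset\X$ with at most $(3/\varrho)^K$ points. Then $\ln|\N|={\cal O}(K\Lambda)$.

An \emph{experiment} is a triple $e=(a,b,w)$ with $a,b\in\N$ and $w\in\{1,\frac12,\frac14,\dots,\frac1m\}$. To run it, the learner cuts the block into $1/w$ intervals of length $wm$ and picks one uniformly. It runs a duel between $a$ and $b$ there, and plays $b$ muted in the rest of the block. The result $o=(Y,C)$ lies in a finite set that depends only on $m$ and $T$.

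A \emph{scenario} $\omega=(x,F,W)$ describes what may happen in a block. It consists of a comparator $x\in\N$, an average loss $F\in\F$, and a law $W_e$ of the result for each experiment, subject to
\begin{equation}\label{eq.scen}
\big|4W_e[Y]-(F(a)-F(b))\big|\le4W_e[C]\qquad\text{for all }e=(a,b,w).
\end{equation}

TEO maintains a positive distribution $q$ on $\N$. A \emph{plan} $(P,Q)$ consists of a distribution $P$ on experiments and, for each $e$ and $o$, a next distribution $Q(\cdot|e,o)$ on $\N$ with $Q(\cdot|e,o)\ge q/2$. Its cost in scenario $\omega$ is
\begin{equation}\label{eq.cost}
J_q(P,Q;\omega):=\sum_eP(e)\Big\{F(b)-F(x)+\frac w2\big(F(a)-F(b)\big)-W_e\Big[\frac w2Y^2+\alpha wC+\alpha^2\ln\frac{Q(x|e,o)}{q(x)}\Big]\Big\}.
\end{equation}
The three subtracted terms are the gain from the duel, a charge to the delay budget, and the progress of $q$ toward the comparator. In the variables $P(e)$ and $P(e)Q(x|e,o)$, the plans form a polytope and $J_q$ is convex. Thus line 3 of Algorithm~\ref{al.teo} is a finite-dimensional convex program.

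\begin{algorithm}[h]
\caption{\textbf{TEO}}\label{al.teo}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $q_1$ uniform on $\N$.
\For{each block $I_k$}
\State Choose a plan $(P_k,Q_k)$ that minimizes $\sup_\omega J_{q_k}(P,Q;\omega)$.
\State Draw $e_k\sim P_k$, run it in $I_k$, and observe its result $o_k$.
\State Set $q_{k+1}=Q_k(\cdot|e_k,o_k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{A Unified Framework for Regret Analysis}

\subsection{From slots to duels}

Delays enter the analysis through one quantity. For $I=\{t_0+1,\dots,t_0+n\}$, define
\[
\sigma(I):=\sigma_{t_0}+\sigma_{t_0+n}+\frac1n\sum_{t\in I}\sigma_{t-1}.
\]

\begin{lemma}\label{le.duel}
Under Assumptions \ref{as.loss} and \ref{as.total}, a duel satisfies the following, conditionally on $(a,b,I)$ and on everything before it:
\begin{gather}
\Big|4\,\E[Y]-\frac1n\sum_{t\in I}\big(f_t(a)-f_t(b)\big)\Big|\le4C,\qquad nC\le\sigma(I)+\frac nT,\label{eq.bias}\\
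\E\sum_{t\in I}f_t(x_t)\le\sum_{t\in I}\frac{f_t(a)+f_t(b)}2-\frac n2\,\E[Y^2]+\frac12+2\sigma(I).\label{eq.gain}
\end{gather}
\end{lemma}
\begin{proof} Given in Sec.~\ref{ap.duel}. \end{proof}

The negative term in \eqref{eq.gain} involves the \emph{observed} outcome. It therefore covers the variance of $Y$, whether that comes from the losses, the noise or the delays. The random offset controls the remaining terms. When $1/w$ divides $m$, let $\bar\sigma_k(w)$ be the average of $\sigma(I)$ over the $1/w$ intervals into which $I_k$ is cut.

\begin{lemma}\label{le.offset}
For each such $w$, we have $\E\sum_k\bar\sigma_k(w)\le3D/m$.
\end{lemma}
\begin{proof} Given in Sec.~\ref{ap.offset}. \end{proof}

\subsection{Regret analysis of TLB}

The standard log-barrier inequality has exactly the second-order term that \eqref{eq.gain} cancels.

\begin{lemma}\label{le.lb}
For every probability vector $\bm u$ with entries at least $1/(KT)$, TLB satisfies
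\[
\sum_k(\bm p_k-\bm u)^\top\hat{\bm l}_k\le32K\ln T+\frac12\sum_kY_k^2 .
\]
\end{lemma}
\begin{proof} Given in Sec.~\ref{ap.lb}. \end{proof}

\begin{theorem}\label{th.mab}
Under Assumptions \ref{as.loss} and \ref{as.total}, TLB with $m=\lceil\sqrt{(T+D)/(K\ln T)}\,\rceil$ has
\[
\Reg_T\le110\sqrt{K(T+D)\ln T}.
\]
\end{theorem}
\begin{proof} Given in Sec.~\ref{ap.mab}. \end{proof}

\subsection{Regret analysis of TEO}

The first step is geometric. Given a presumed loss $\bar F$, a single inexpensive distribution detects every convex alternative with a substantially better minimum. We need detection in mean absolute value, because this form tolerates the error $C$.

\begin{lemma}\label{le.explore}
Let $\bar F\in\F$, let $b$ minimize $\bar F$ over $\N$, and let $\epsilon\in[1/T,1]$. There is a random point $a\in\N$ with $\E\bar F(a)\le\bar F(b)+\epsilon$ such that every $F\in\F$ with $\min_\X F\le F(b)-\epsilon$ satisfies
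\[
\E\big|(F(a)-F(b))-(\bar F(a)-\bar F(b))\big|\ge\epsilon/\Gamma .
\]
\end{lemma}
\begin{proof} Given in Sec.~\ref{ap.explore}. \end{proof}

The second step converts detection into a plan. If a prior gives probability $p$ to an improvement of size $\epsilon$, the learner spends a fraction $w\approx p$ of the block testing for it.

\begin{lemma}\label{le.plan}
For every positive distribution $q$ on $\N$, we have $\min_{(P,Q)}\sup_\omega J_q(P,Q;\omega)\le\Lambda/m$.
\end{lemma}
\begin{proof} Given in Sec.~\ref{ap.plan}. \end{proof}

\begin{theorem}\label{th.bco}
Under Assumptions \ref{as.loss}--\ref{as.total}, TEO has regret ${\cal O}\big(mK^3\Lambda^5+\Lambda^3(T+KD)/m\big)$. With $m$ chosen to minimize this expression,
\[
\Reg_T={\cal O}\Big(\big(K^{3/2}\sqrt T+K^2\sqrt D\big)\ln^4(3KTL)\Big).
\]
\end{theorem}
\begin{proof} Given in Sec.~\ref{ap.bco}. \end{proof}

\begin{corollary}\label{co.two}
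The bounds of Theorems \ref{th.mab} and \ref{th.bco} also hold with two queries and no tags. In both feedback models they can be attained, up to absolute constants, without knowing $D$.
\end{corollary}
\begin{proof} Given in Sec.~\ref{ap.two}. \end{proof}

\section{Lower bounds}

The first bound shows that the bit is necessary. It hides the signal under a common random offset, an idea from \cite{dekel2014,wan2022b}. Unlike the bound of \cite{wan2022b}, it uses fixed delays and does not split or sum reports.

\begin{theorem}\label{th.zero}
Consider untagged reports, either in MAB with two arms and exact values, or in BCO on $[0,1]$ with affine losses and Bernoulli values. For every learner there are fixed losses and fixed delays, with backlog at most one and hence $D\le T$, such that
\[
\Reg_T\ge\tfrac14\big\lfloor T/\lceil5T^{1/3}\rceil\big\rfloor=\Omega(T^{2/3}).
\]
\end{theorem}
\begin{proof} Given in Sec.~\ref{ap.zero}. \end{proof}

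The second bound adapts the Gaussian construction of \cite{cesa2022} to two totals.

\begin{theorem}\label{th.low}
Consider tagged MAB in which the learner sees, for each tag, only the number and the sum of the arriving values. For every learner and every $D\ge0$, there are fixed losses and fixed delays of total at most $D$ such that
\[
\Reg_T=\Omega\Big(\min\big\{T,\sqrt{K(T+D)}\big\}\big/\sqrt{\ln(KT)}\Big).
\]
\end{theorem}
\begin{proof} Given in Sec.~\ref{ap.low}. \end{proof}

\section{Conclusions}

With unknown delays, one bit per report separates regret of order $T^{2/3}$ from regret of order $\sqrt{T+D}$, in MAB and in BCO. In terms of noisy queries, one is too few and two suffice in every dimension. The learner never has to match a report to its query.

Three questions remain. TEO is not computationally efficient, and its powers of $K$ are not known to be optimal. Finally, although nature may choose adaptively what to withhold, our proofs need the bounds $\sigma_t$ to be fixed in advance.

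\begin{thebibliography}{99}\small
\bibitem{bakhtiari2026} A.~Bakhtiari, K.~Jamieson, T.~Lattimore, and L.~Ratliff, ``Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret,'' arXiv:2611.33531, 2026.
\bibitem{bubeck2016} S.~Bubeck and R.~Eldan, ``Multi-scale exploration of convex functions and bandit convex optimization,'' in \emph{Proc. COLT}, 2016.
\bibitem{bubeck2017} S.~Bubeck, Y.~T. Lee, and R.~Eldan, ``Kernel-based methods for bandit convex optimization,'' in \emph{Proc. STOC}, 2017.
\bibitem{cesa2022} N.~Cesa-Bianchi, T.~Cesari, R.~Colomboni, C.~Gentile, and Y.~Mansour, ``Nonstochastic bandits with composite anonymous feedback,'' \emph{J. Machine Learning Res.}, vol.~23, 2022.
\bibitem{dekel2014} O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres, ``Bandits with switching costs: $T^{2/3}$ regret,'' in \emph{Proc. STOC}, 2014.
\bibitem{fan1953} K.~Fan, ``Minimax theorems,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~39, pp. 42--47, 1953.
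\bibitem{fokkema2024} H.~Fokkema, D.~van~der Hoeven, T.~Lattimore, and J.~J. Mayo, ``Online Newton method for bandit convex optimisation,'' in \emph{Proc. COLT}, 2024.
\bibitem{foster2016} D.~J. Foster, Z.~Li, T.~Lykouris, K.~Sridharan, and \'E.~Tardos, ``Learning in games: Robustness of fast convergence,'' in \emph{Proc. NeurIPS}, 2016.
\bibitem{lattimore2020} T.~Lattimore, ``Improved regret for zeroth-order adversarial bandit convex optimisation,'' \emph{Mathematical Statistics and Learning}, vol.~2, 2020.
\bibitem{lattimore2021} T.~Lattimore and A.~Gy\"orgy, ``Mirror descent and the information ratio,'' in \emph{Proc. COLT}, 2021.
\bibitem{li2019} B.~Li, T.~Chen, and G.~B. Giannakis, ``Bandit online learning with unknown delays,'' in \emph{Proc. AISTATS}, 2019, pp. 993--1002; arXiv:1807.03205.
\bibitem{opper2009} M.~Opper and C.~Archambeau, ``The variational Gaussian approximation revisited,'' \emph{Neural Computation}, vol.~21, 2009.
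\bibitem{quanrud2015} K.~Quanrud and D.~Khashabi, ``Online learning with adversarial delays,'' in \emph{Proc. NeurIPS}, 2015.
\bibitem{ryabchenko2026} A.~Ryabchenko, I.~Attias, and D.~M. Roy, ``A reduction from delayed to immediate feedback for online convex optimization with improved guarantees,'' arXiv:2602.02634, 2026.
\bibitem{shi2022} M.~Shi, X.~Lin, and L.~Jiao, ``Power-of-2-arms for bandit learning with switching costs,'' in \emph{Proc. ACM MobiHoc}, 2022.
\bibitem{wan2022a} Y.~Wan, W.-W. Tu, and L.~Zhang, ``Online strongly convex optimization with unknown delays,'' \emph{Machine Learning}, vol.~111, 2022.
\bibitem{wan2022b} Z.~Wan, X.~Sun, and J.~Zhang, ``Bounded memory adversarial bandits with composite anonymous delayed feedback,'' in \emph{Proc. IJCAI}, 2022.
\bibitem{wei2018} C.-Y. Wei and H.~Luo, ``More adaptive algorithms for adversarial bandits,'' in \emph{Proc. COLT}, 2018.
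\bibitem{weinberger2002} M.~J. Weinberger and E.~Ordentlich, ``On delayed prediction of individual sequences,'' \emph{IEEE Trans. Inform. Theory}, vol.~48, 2002.
\bibitem{xu2023} Y.~Xu and A.~Zeevi, ``Bayesian design principles for frequentist sequential learning,'' in \emph{Proc. ICML}, 2023.
\bibitem{zimmert2020} J.~Zimmert and Y.~Seldin, ``An optimal algorithm for adversarial bandits with arbitrary delays,'' in \emph{Proc. AISTATS}, 2020.
\end{thebibliography}

\clearpage
\appendix
\begin{center}{\large\bf Supplementary Document}\end{center}

\section{Proofs for duels}

\subsection{Proof of Lemma \ref{le.duel}}\label{ap.duel}

Let $\delta_t:=f_t(a)-f_t(b)$, and let $\E_t$ be expectation given everything before the draw in slot $t$. The four cases of Algorithm~\ref{al.duel} give
\begin{equation}\label{eq.two}
\E_t[z_t]=\frac{\delta_t}4,\qquad \E_t[f_t(x_t)]=\frac{f_t(a)+f_t(b)}2-\frac{u_t\delta_t}4=\frac{f_t(a)+f_t(b)}2-\E_t[u_tz_t].
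\end{equation}
Put $Z_t:=\sum_{t_0<u\le t}z_u$ and $Y^*:=Z_{t_0+n}/n$. Since $|Z_t|\le n$ and clipping is nonexpansive, \eqref{eq.total} implies
\begin{equation}\label{eq.clip}
\big|\clip\big((S_t-S_{t_0})/n\big)-Z_t/n\big|\le\min\{2,(\sigma_t+\sigma_{t_0})/n\},\qquad t_0\le t\le t_0+n .
\end{equation}
Thus $|Y-Y^*|\le C$. Also $4\E[Y^*]=\frac1n\sum_{t\in I}\delta_t$ by \eqref{eq.two}. This proves the first part of \eqref{eq.bias}, and the second part follows from the definition of $C$.

For the loss, expanding the square gives $2\sum_{t\in I}Z_{t-1}z_t=Z_{t_0+n}^2-\sum_{t\in I}z_t^2$. Using \eqref{eq.clip} to compare $u_t$ with $Z_{t-1}/n$, we obtain on every sample path
\[
\sum_{t\in I}u_tz_t\ge\frac n2(Y^*)^2-\frac12-\sigma_{t_0}-\frac1n\sum_{t\in I}\sigma_{t-1}.
\]
The square is $2$-Lipschitz on $[-1,1]$, and rounding toward zero does not increase it. Hence \eqref{eq.clip} also gives $\frac n2(Y^*)^2\ge\frac n2Y^2-\sigma_{t_0}-\sigma_{t_0+n}$. Therefore
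\[
\sum_{t\in I}u_tz_t\ge\frac n2Y^2-\frac12-2\sigma(I).
\]
Summing the second identity in \eqref{eq.two} now proves \eqref{eq.gain}. \qed

\subsection{Proof of Lemma \ref{le.offset}}\label{ap.offset}

We can write $\bar\sigma_k(w)=\sum_{j=0}^m\lambda_j\,\sigma_{\kappa+(k-1)m+j}$, where the weights $\lambda_j\ge0$ sum to $3$ and do not depend on $\kappa$ or $k$. For fixed $j$, distinct pairs $(\kappa,k)$ give distinct indices in $\{1,\dots,T\}$. Averaging over the $m$ offsets thus gives $\E\sum_k\sigma_{\kappa+(k-1)m+j}\le D/m$. Multiply by $\lambda_j$ and sum over $j$. \qed

\section{Proofs for TLB}

\subsection{Proof of Lemma \ref{le.lb}}\label{ap.lb}

The normalizer $\nu_k$ exists and is unique: on the half-line where all the reciprocals are positive, $\sum_ip_{k+1}(i)$ decreases continuously from $\infty$ to $0$.

Let $\Psi_k:=\sum_i\big(u(i)/p_k(i)+\ln p_k(i)\big)$. For fixed $k$, put $r_i:=p_{k+1}(i)/p_k(i)$ and $y_i:=p_k(i)\hat l_k(i)/32$. Then $y_{a_k}=Y_k/8$, and all other $y_i$ vanish. Multiplying the update by $p_{k+1}(i)$ and summing over $i$ gives $\nu_k=\sum_i\big(1-r_i(1+y_i)\big)$. Consequently,
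\[
\Psi_{k+1}-\Psi_k+\frac{(\bm p_k-\bm u)^\top\hat{\bm l}_k}{32}
=\sum_i\big(y_i+1-r_i(1+y_i)+\ln r_i\big)
\stackrel{(a)}\le\sum_i\big(y_i-\ln(1+y_i)\big)\stackrel{(b)}\le\frac{Y_k^2}{64}.
\]
Here (a) is $\ln v\le v-1$ at $v=r_i(1+y_i)$, and (b) is $y-\ln(1+y)\le y^2$ for $|y|\le1/2$. Finally, $\Psi_1=K-K\ln K$, while $\Psi_k\ge\sum_i(1+\ln u(i))\ge K-K\ln(KT)$ for every $k$. Summing over $k$ proves the claim. \qed

\subsection{Proof of Theorem \ref{th.mab}}\label{ap.mab}

Let $i^*$ be a best arm and $\bm u:=(1-1/T)\bm e_{i^*}+\bm p_1/T$. The total loss of $\bm u$ exceeds that of $i^*$ by at most $1$. Condition on $\kappa$. Then the average loss vector $\bm F_k$ of block $k$ and its error bound $C_k$ are deterministic.

Given the history before block $k$, we have $\E[\hat l_k(i)]=4\E[Y_k\,|\,a_k=i]$. By \eqref{eq.bias}, this is within $4C_k$ of $F_k(i)-\bm p_k^\top\bm F_k$. The entries of $\bm p_k-\bm u$ sum to zero, and their absolute values sum to at most $2$. Hence
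\begin{equation}\label{eq.mabbias}
\E\big[(\bm p_k-\bm u)^\top\bm F_k\big]\le\E\big[(\bm p_k-\bm u)^\top\hat{\bm l}_k\big]+8C_k .
\end{equation}
Both arms of the duel have law $\bm p_k$. So \eqref{eq.gain} gives
\begin{align*}
\Reg_T&\le2m+1+\E\sum_k\Big(m(\bm p_k-\bm u)^\top\bm F_k-\frac m2Y_k^2+\frac12+2\sigma(I_k)\Big)\\
&\stackrel{(a)}\le2m+9+32mK\ln T+\frac T{2m}+10\,\E\sum_k\sigma(I_k)\\
&\stackrel{(b)}\le9+34mK\ln T+\frac{30(T+D)}m .
\end{align*}
Step (a) uses \eqref{eq.mabbias}, the bound $mC_k\le\sigma(I_k)+m/T$, and Lemma~\ref{le.lb}; the terms in $Y_k^2$ cancel. Step (b) uses Lemma~\ref{le.offset} with $w=1$.

If $T+D<K\ln T$, the claimed bound exceeds $T$. Otherwise $m\le2\sqrt{(T+D)/(K\ln T)}$, and the last line is at most $9+98\sqrt{K(T+D)\ln T}$. \qed

\section{Proofs for TEO}

\subsection{Proof of Lemma \ref{le.explore}}\label{ap.explore}

Subtract constants so that $F(b)=\bar F(b)=0$. Then $\bar F\ge-L\varrho$ on $\X$. Put $\tau:=\epsilon/(4K)$, and note that $L\varrho\le\epsilon/(4\Gamma)\le\tau/2$.

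Extend $F$ to a convex $L$-Lipschitz function on $\mathbb R^K$ by $x\mapsto\min_{y\in\X}\{F(y)+L\|x-y\|\}$, and extend $\bar F$ likewise. Add a common penalty to both:
\[
U:=F+(L+2L\Gamma)\dist(\cdot,\X),\qquad \bar U:=\bar F+(L+2L\Gamma)\dist(\cdot,\X).
\]
These functions are convex and $4L\Gamma$-Lipschitz. Their difference $h:=\bar U-U=\bar F-F$ is $2L$-Lipschitz, with $h(b)=0$. If $\Pi$ denotes projection onto $\X$, then
\begin{equation}\label{eq.pen}
\bar U(x)\ge\bar F(\Pi x)+2L\Gamma\,\dist(x,\X).
\end{equation}

\emph{Step 1: the distribution of $a$.} Let $\bm g$ be a standard Gaussian vector in $\mathbb R^K$. Choose a point $\mu$ and an invertible matrix $A$ to minimize
\[
\E\,\bar U(\mu+A\bm g)-\tau\ln|\det A| .
\]
By \eqref{eq.pen}, the expectation grows at least linearly in $\|\mu\|+\|A\|$. The objective therefore tends to infinity as $\|\mu\|+\|A\|\to\infty$ or $\det A\to0$, and a minimizer exists.

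Put $\xi:=\mu+A\bm g$, $\bar V(\bm z):=\bar U(\mu+A\bm z)$ and $V(\bm z):=U(\mu+A\bm z)$. Gradients exist almost everywhere and are bounded, so we may differentiate under the expectation. Stationarity in $\mu$ and $A$ gives
\begin{equation}\label{eq.stat}
\E\,\nabla\bar V(\bm g)=\bm0,\qquad \E\big[\nabla\bar V(\bm g)\,\bm g^\top\big]=\tau\,\mathrm{Id}.
\end{equation}
By convexity, $\E\bar V(\bm g)-\bar V(\bm z)\le\E[\nabla\bar V(\bm g)^\top(\bm g-\bm z)]=K\tau$ for every $\bm z$. Taking the preimage of $b$ shows that $\E\bar U(\xi)\le\epsilon/4$. By \eqref{eq.pen},
\begin{equation}\label{eq.near}
\E\bar F(\Pi\xi)\le\frac\epsilon4,\qquad \E\,\dist(\xi,\X)\le\frac{\epsilon/4+L\varrho}{2L\Gamma}\le\frac\epsilon{4L\Gamma}.
\end{equation}
Let $a$ be a point of $\N$ nearest to $\Pi\xi$. Its law does not depend on $F$. It satisfies $\E\bar F(a)\le\epsilon$ and
\[
\E|h(a)-h(\xi)|\le2L\big(\varrho+\epsilon/(4L\Gamma)\big)\le\epsilon/\Gamma .
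\]
It remains to prove that $\E|h(\xi)|\ge2\epsilon/\Gamma=\tau/(8B^2)$.

\emph{Step 2: a weighted average of tangent planes.} Let $x^*$ minimize $F$ over $\X$. Multiplying $A$ on the right by an orthogonal matrix preserves the law of $\xi$ and \eqref{eq.stat}. We may thus assume that $x^*=\mu+A\bm z^*$, where $\bm z^*=r\bm e_1$ and $r\ge0$. Let $\phi:=B+g_1$. For a Lipschitz function $H$, define
\[
{\cal L}(H):=\E\Big[\phi\cdot\big(H(\bm g)+\nabla H(\bm g)^\top(\bm z^*-\bm g)\big)\Big].
\]
Gaussian integration by parts, applied to the vector field $\phi\cdot(\bm z^*-\bm g)$, gives ${\cal L}(H)=\E[\psi H(\bm g)]$, where
\[
\psi:=\phi\cdot\big(1+K+rg_1-\|\bm g\|^2\big)-r+g_1 .
\]
On the event ${\cal G}:=\{\max_i|g_i|\le B\}$, we have $0\le\phi\le2B$ and $|\psi|\le7B^2(r+BK)$.

By convexity, the following two gaps are nonnegative:
\[
\Delta_1:=\bar V(\bm0)-\bar V(\bm g)+\nabla\bar V(\bm g)^\top\bm g,\qquad
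\Delta_2:=V(\bm z^*)-V(\bm g)-\nabla V(\bm g)^\top(\bm z^*-\bm g).
\]
Jensen's inequality and \eqref{eq.stat} give $\E\Delta_1\le K\tau$. Denote the contributions from outside ${\cal G}$ by
\[
\theta_1:=\E[|\phi|\Delta_1;{\cal G}^c],\qquad\theta_2:=\E[|\phi|\Delta_2;{\cal G}^c],\qquad\theta_3:=\frac{\E[|\psi\,h(\xi)|;{\cal G}^c]}{r+BK}.
\]
Step 3 shows that each is at most $\tau/8$.

By \eqref{eq.stat}, $\E[\phi\,\nabla\bar V(\bm g)^\top\bm z^*]=r\tau$. Also $\E\phi=B$, $\bar V\ge-L\varrho$ and $V(\bm z^*)\le-4K\tau$. Therefore
\begin{align*}
{\cal L}(\bar V)&=B\bar V(\bm0)-\E[\phi\Delta_1]+r\tau\ \ge\ r\tau-BL\varrho-2BK\tau-\theta_1,\\
{\cal L}(V)&=BV(\bm z^*)-\E[\phi\Delta_2]\ \le\ -4BK\tau+\theta_2 .
\end{align*}
Subtract, and use $BL\varrho+\theta_1+\theta_2\le BK\tau$:
\[
(r+BK)\tau\le{\cal L}(\bar V-V)=\E[\psi\,h(\xi)]\le(r+BK)\big(7B^2\,\E|h(\xi)|+\theta_3\big).
\]
Since $\theta_3\le\tau/8$, this gives $\E|h(\xi)|\ge\tau/(8B^2)$.

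\emph{Step 3: the tails.} By \eqref{eq.near} and the diameter bound, $\E\|\xi-x\|\le2$ for every $x\in\X$. Hence $\|\mu-x\|\le2$ and $\E\|A\bm g\|\le4$, which gives $\|A\|\le6$. It follows that $\|\xi-x\|\le6(1+\|\bm g\|)$ for all $x\in\X\cup\{\mu\}$.

By the Lipschitz bounds, each of $\Delta_1$, $\Delta_2$ and $|h(\xi)|$ is at most $48L\Gamma(1+\|\bm g\|)$. Both $|\phi|$ and $|\psi|/(r+BK)$ are ${\cal O}(B(1+\|\bm g\|)^3)$. Moreover, $\E(1+\|\bm g\|)^8={\cal O}(K^4)$ and $\Prob({\cal G}^c)\le2Ke^{-B^2/2}$. The Cauchy--Schwarz inequality then yields
\[
\max_i\theta_i={\cal O}\big(B^3LK^{7/2}e^{-B^2/4}\big)={\cal O}\big(LK^{7/2}(3KTL)^{-c_0/8}\big),
\]
with constants independent of $c_0$. For a large enough absolute $c_0$, this is at most $1/(32KT)\le\tau/8$. \qed

\subsection{Proof of Lemma \ref{le.plan}}\label{ap.plan}

\emph{Step 1: passing to a prior.} We use Fan's minimax theorem \cite{fan1953} in the following form. Suppose a real function is continuous and convex in a variable ranging over a compact convex set, and affine in a second variable ranging over a convex set. Then the minimum over the first variable and the supremum over the second can be exchanged.

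In the variables $P(e)$ and $P(e)Q(x|e,o)$, the logarithmic term of \eqref{eq.cost} is a perspective of $-\ln$, and so is convex. It is continuous, also where $P(e)=0$, because $1/2\le Q(x|e,o)/q(x)\le1/q(x)$. All other terms are linear. It therefore suffices to fix a finitely supported prior on scenarios $(X,F,W)$ and to find a plan of expected cost at most $\Lambda/m$.

Let $\bar F,\bar W$ be the prior means of $F,W$, and let $F^X,W^X$ be their conditional means given $X$. Both $\F$ and the constraint \eqref{eq.scen} are convex. Hence $\bar F,F^X\in\F$, and both $(\bar F,\bar W)$ and $(F^X,W^X)$ satisfy \eqref{eq.scen}.

\emph{Step 2: choosing a scale.} Let $b$ minimize $\bar F$ over $\N$, and put $\rho:=F^X(b)-F^X(X)\le1$. Choose $\epsilon\in(0,1]$ to maximize $\epsilon\,\Prob(\rho\ge\epsilon)$, and put $p:=\Prob(\rho\ge\epsilon)$. The maximum is attained because $\rho$ takes finitely many values. Then
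\begin{equation}\label{eq.greedy}
\E[F(b)-F(X)]=\E\rho\le\frac1T+\int_{1/T}^1\Prob(\rho\ge u)\,du\le\frac1T+\epsilon p\ln T .
\end{equation}
If $\epsilon p<1/m$, use the experiment $(b,b,1)$ and set $Q=q$. The expected cost is at most $(1+\ln T)/m\le\Lambda/m$.

Now suppose that $\epsilon p\ge1/m$, so that $\epsilon\ge1/T$ and $p\ge1/m$. Choose the allowed fraction $w$ with $p\le w<2p$. Let $P$ be the law of $e=(a,b,w)$, where $a$ is given by Lemma~\ref{le.explore}. Then $\frac w2\E[\bar F(a)-\bar F(b)]\le\epsilon p$. Together with \eqref{eq.greedy}, this gives
\begin{equation}\label{eq.pay}
\E\Big[F(b)-F(X)+\frac w2\big(F(a)-F(b)\big)\Big]\le\frac1T+\Lambda\epsilon p .
\end{equation}

Let $\pi(\cdot|e,o)$ be the posterior of $X$, defined arbitrarily for results of probability zero. Set $Q:=(\pi+q)/2$. Write ${\cal I}:=\E\,\KL(W^X_e\,\|\,\bar W_e)$ for the mutual information between $X$ and the result. By concavity of the logarithm,
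\begin{equation}\label{eq.info}
\E\ln\frac{Q(X|e,o)}{q(X)}\ge\frac12\,\E\ln\frac{\pi(X|e,o)}{q(X)}=\frac12\big({\cal I}+\KL(\mathrm{law}(X)\,\|\,q)\big)\ge\frac{\cal I}2 .
\end{equation}

\emph{Step 3: paying for the regret.} Fix a value of $X$ with $\rho\ge\epsilon$, and write $\E_e$ for expectation over $e\sim P$. Lemma~\ref{le.explore} applied to $F^X$, followed by \eqref{eq.scen}, gives
\begin{equation}\label{eq.signal}
\frac\epsilon{4\Gamma}\le\E_e\Big[\big|W_e^X[Y]-\bar W_e[Y]\big|+W_e^X[C]+\bar W_e[C]\Big].
\end{equation}
For each $e$, let $\chi:=(\pm Y+C)/\alpha$, using the sign of $W_e^X[Y]-\bar W_e[Y]$. Since $|Y|\le1$ and $0\le C\le3$, we have $|\chi|\le1$ and $\chi^2\le(2Y^2+6C)/\alpha^2$. The variational formula for relative entropy and the bound $\exp(\chi)\le1+\chi+\chi^2$ imply
\[
\KL(W_e^X\|\bar W_e)\ge W_e^X[\chi]-\ln\bar W_e[\exp(\chi)]\ge W_e^X[\chi]-\bar W_e[\chi]-\bar W_e[\chi^2].
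\]
Multiply by $\alpha$ and use $2+6/\alpha\le4$. This shows that the bracket in \eqref{eq.signal} is at most
\[
\alpha\,\KL(W_e^X\|\bar W_e)+\bar W_e\big[2Y^2/\alpha+4C\big].
\]
The second term does not depend on $X$. Integrating \eqref{eq.signal} over the event $\{\rho\ge\epsilon\}$, whose probability is $p\le w$, we get
\[
\frac{\epsilon p}{4\Gamma}\le\alpha\,{\cal I}+w\,\E_e\bar W_e\big[2Y^2/\alpha+4C\big].
\]
Multiplying by $4\Gamma\Lambda=\alpha/4$ gives
\[
\Lambda\epsilon p\le\frac{\alpha^2}4{\cal I}+\E_e\bar W_e\Big[\frac w2Y^2+\alpha wC\Big].
\]
Substitute this, \eqref{eq.pay} and \eqref{eq.info} into \eqref{eq.cost}. The expected cost is at most $1/T\le\Lambda/m$. \qed

\subsection{Proof of Theorem \ref{th.bco}}\label{ap.bco}

Let $x\in\N$ be nearest to a best fixed action. Using $x$ as the comparator changes the regret by at most $TL\varrho\le1$.

Condition on $\kappa$ and on everything before block $k$. Let $F:=\frac1m\sum_{t\in I_k}f_t\in\F$, and let $W_e$ be the conditional law of the result if experiment $e$ is run. Averaging \eqref{eq.bias} over the position of the duel shows that $(x,F,W)$ is a scenario, and that
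\[
mw\,W_e[C]\le\bar\sigma_k(w)+m/T .
\]
Averaging \eqref{eq.gain} in the same way bounds the expected loss of the block under $e$ by
\[
m\Big(F(b)+\frac w2\big(F(a)-F(b)\big)-\frac w2W_e[Y^2]\Big)+\frac12+2\bar\sigma_k(w).
\]
Subtract $mF(x)$, average over $e\sim P_k$, and apply Lemma~\ref{le.plan}:
\[
\E\sum_{t\in I_k}\big(f_t(x_t)-f_t(x)\big)\le\Lambda+\frac12+\frac{\alpha m}T+m\alpha^2\,\E\ln\frac{q_{k+1}(x)}{q_k(x)}+(\alpha+2)\sum_w\bar\sigma_k(w).
\]
Here the last sum runs over all $1+\log_2m$ allowed fractions. Now sum over $k$. The logarithms telescope to at most $\ln|\N|$, and Lemma~\ref{le.offset} bounds the last term. Thus
\[
\Reg_T\le2m+1+\alpha+m\alpha^2\ln|\N|+\frac{(\Lambda+1)T}m+\frac{3(\alpha+2)(1+\log_2m)D}m .
\]
Since $\alpha={\cal O}(K\Lambda^2)$ and $\ln|\N|={\cal O}(K\Lambda)$, this is the first claim.

Let $m^*:=\sqrt{(T+KD)/(K^3\Lambda^2)}$. If $1\le m^*\le T$, a power of two in $(m^*/2,m^*]$ gives regret ${\cal O}(\Lambda^4K^{3/2}\sqrt{T+KD})$. Otherwise $\Lambda^4K^{3/2}\sqrt{T+KD}\ge T$, and the second claim is trivial. \qed

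\subsection{Proof of Corollary \ref{co.two}}\label{ap.two}

With two queries, replace the four cases of Algorithm~\ref{al.duel} by the pairs $(x_t,x_t')=(a,b)$, $(b,b)$, $(a,a)$ and $(b,b)$, in that order. Outside duels, take $x_t'=x_t$. Then $|z_t|\le1$ and \eqref{eq.two} still holds. These are the only properties of the tags that the proofs use.

If $D$ is unknown, start with the guess $\hat D=T$. Whenever $\sum_{u\le t}\sigma_u$ exceeds $\hat D$, restart with the smallest guess in $\{T,2T,4T,\dots\}$ that is at least this sum. The restart times are deterministic. Apart from its last slot, a run covers at most $T$ slots whose backlogs sum to at most $\hat D$. The proofs above apply to that interval: they use only totals and backlogs inside it, and they charge an incomplete final block in full. The guesses grow geometrically and never exceed $\max\{T,2D\}$. Summing the bounds of the runs therefore costs only a constant factor. \qed

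\section{Proofs of the lower bounds}

In both proofs, the instance is drawn at random before play. A lower bound on the average regret then holds for some fixed instance. Slots after the last complete epoch have zero loss and zero delay.

\subsection{Proof of Theorem \ref{th.zero}}\label{ap.zero}

Identify the two arms with the points $0$ and $1$. Use $N:=\lfloor T/n\rfloor$ epochs of length $n:=\lceil5T^{1/3}\rceil$, and draw $x^*$ uniformly from $\{0,1\}$. Independently in each epoch $k$, choose a uniformly random special slot $t_k$ and an integer $M_k$ with law
\[
\Prob(M_k=j)=\frac2n\sin^2\frac{\pi j}n,\qquad j=0,\dots,n-1.
\]
In the special slot, the loss is $|x-x^*|$. Among the other $n-1$ slots, a uniformly random subset of size $M_k$ has constant loss $1$, and the rest have constant loss $0$. These ordinary reports arrive immediately. The report of $t_k$ arrives at the end of slot $t_{k+1}$, or of slot $T$ if $k=N$. The backlog never exceeds one.

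The observations in epoch $1$ are independent of $x^*$. In each later epoch, the learner receives one bit per slot. (We ignore the final special report, which comes too late to be used.) Condition on everything before such an epoch, and let $v\in\{0,1\}$ be the held value. The observed string has $M_k+v$ ones in uniformly random positions. Call its law $Q_v$.

The Hellinger affinity $\sum_y\sqrt{Q_0(y)Q_1(y)}$ equals that of $M_k$ and $M_k+1$, which is
\[
1-\frac1n\sum_{j=1}^n\Big(\sin\frac{\pi j}n-\sin\frac{\pi(j-1)}n\Big)^2\ge1-\frac{\pi^2}{n^2}.
\]
Given the learner's seed and earlier observations, the next string follows a mixture of $Q_0$ and $Q_1$ under either value of $x^*$. Affinity is jointly concave, so any two such mixtures also have affinity at least $1-\pi^2/n^2$. By induction over epochs, the two laws of the seed and all strings have affinity at least $1-N\pi^2/n^2$. Their total variation distance is thus at most $\sqrt{2\pi^2T/n^3}\le1/2$.

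The action $x_{t_k}$ is a function of the seed, the observations of earlier epochs, $t_k$, and the ordinary losses of epoch $k$. The last two are independent of $x^*$ and of the first two. Hence
\[
\E|x_{t_k}-x^*|=\tfrac12\big(1+\E[x_{t_k}|x^*=0]-\E[x_{t_k}|x^*=1]\big)\ge\tfrac14 .
\]
Ordinary slots contribute no regret, so the average regret is at least $N/4$. \qed

\subsection{Proof of Theorem \ref{th.low}}\label{ap.low}

Use $N:=\lfloor T/n\rfloor$ epochs of length $n:=\min\{T,\lfloor D/T\rfloor+1\}$, and deliver all reports at the end of their epoch. The total delay is at most $T(n-1)\le D$. Put
\[
\gamma:=\frac1{16\sqrt{\ln(KT)}},\qquad\epsilon:=\frac\gamma4\min\{1,\sqrt{K/N}\}.
\]
Draw an arm $i^*$ uniformly. Throughout epoch $k$, the loss vector is $\frac12\bm1-\epsilon\bm e_{i^*}+\gamma\bm g_k$, truncated entrywise to $[0,1]$, where the $\bm g_k$ are independent standard Gaussian vectors. Values are exact. By a union bound, truncation occurs with probability at most $2(KT)^{-7}\le1/8$.

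First consider the game without truncation, extending the learner arbitrarily to impossible inputs. Let $\Prob_i$ be the law of its seed and observations when $i^*=i$, and let $\Prob_0$ be the law when $\epsilon=0$. In epoch $k$, the two totals are linear functionals of the loss vector, fixed before any feedback from that epoch arrives. Let $\Pi_k$ be the orthogonal projector onto their span, whose rank is at most two. The chain rule gives
\[
\sum_{i=1}^K\KL(\Prob_0\|\Prob_i)=\frac{\epsilon^2}{2\gamma^2}\sum_{k=1}^N\E_0\sum_{i=1}^K\|\Pi_k\bm e_i\|^2\le\frac{N\epsilon^2}{\gamma^2}\le\frac K{16}.
\]
By Pinsker's and Jensen's inequalities, the total variation distance between $\Prob_0$ and $\Prob_i$ is at most $1/4$ on average over $i$.

In the truncated game, the expected fraction of the $nN$ slots spent on $i^*$ is therefore at most $1/K+1/4+1/8\le7/8$. Actions in epoch $k$ are independent of $\bm g_k$, and every other arm has mean loss at least $\epsilon/2$ above that of $i^*$. The average regret is thus at least $\epsilon nN/16$. The claim follows from $nN\ge T/2$ and $nT\ge\min\{T^2,(T+D)/2\}$. \qed

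\end{document}
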